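# How Many Collision Checks Does It Take to Predict Local Paths among Arbitrary Obstacles?

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how well prior collision checks can predict the status of a local path when nothing is assumed about the shape of the obstacles. We work in the unit cube of fixed dimension $d\ge2$, with straight paths whose endpoints are independent and uniform. We show that $(64/(\varepsilon\delta))^{d+1}$ random point checks suffice, for every Borel obstacle set, to distinguish free paths from paths with an $\varepsilon$-fraction in collision, with error probability $\delta$. The exponent $d+1$ of $1/\varepsilon$ cannot be lowered in any bound polynomial in $1/\delta$, even for polyhedral obstacles and adaptive point or path checks. In the same sense, the line-point $k$-NN filter that rejects a path on any in-collision neighbor has exponent exactly $2d-1$, so it is optimal only in the plane. The lower bounds rest on a new planar arrangement of $\rho^{-3+o(1)}$ plates of size $\rho\times\rho^2$, each with its own pencil of lines that misses all other plates. This exponent is the best possible.

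## 1 Introduction

Pan, Chitta and Manocha [12] accelerate sample-based planners by remembering collision checks. Before testing a local path, they retrieve the stored configurations nearest to it, and they cull the path if these suggest a collision. Their convergence analysis fixes the environment and lets the dataset grow.

A planner, however, rarely knows how intricate its configuration obstacles are. We therefore ask whether a collision filter can have a guarantee that holds for *all* obstacle sets at once, and how many checks such a guarantee costs.

For point queries there is no such guarantee: on a sufficiently fine random checkerboard, every predictor errs about half the time. Local paths might seem harder still, since each contains infinitely many configurations. In fact they are easier.

**Main Results:** Consider a straight path with uniformly random endpoints in the $d$-dimensional unit cube. A filter should accept the path if it is free and reject it if at least an $\varepsilon$-fraction of it is in collision.

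- We give a filter that uses $n$ uniform point checks and errs with probability at most $64\,n^{-1/(d+1)}/\varepsilon$ for every Borel obstacle set (Theorem 2).
- For every $\gamma>0$ and all small $\varepsilon$, any filter that knows only $\varepsilon^{-(d+1)+\gamma}$ bits about the environment errs with probability at least $\varepsilon^\gamma$ on some polyhedral environment (Theorem 4).
- With $n$ uniform samples, the worst-case probability that the path is free and yet has an in-collision sample among its $k$ nearest neighbors is
$$\min\{1,\ (k^{2d-1}/n)^{1/(2d-2)}\},$$
up to a factor $n^{o(1)}$ (Theorems 1 and 5).

A grid of resolution $\varepsilon$ has $\varepsilon^{-d}$ cells. The extra factor $1/\varepsilon$ is caused by obstacles of thickness $\varepsilon^2$ that paths traverse lengthwise. The main difficulty is to fill a large part of the space with such obstacles without letting them shadow one another (Theorem 3).

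Section 2 discusses earlier work and Section 3 sets up the model. We analyze the two filters in Section 4 and construct the worst-case environments in Section 5.

## 2 Related Work

### 2.1 Learning from Collision Queries

The approach of [12] was developed further in [13]. Other methods train kernel classifiers as proxy collision checkers [5] or store distance certificates [3]. Nearest neighbor rules are consistent under very weak assumptions [6], but point classification admits no rate that is uniform over all problems [7]. We know of no earlier determination of an obstacle-independent rate for local paths.

### 2.2 Averages along Lines

Averaging along lines gains half a derivative in $L^2$ (see, e.g., [8]). Our upper bound for $k$-NN is an application of this classical fact. Our second filter uses the exponentiated gradient update and entropy potential of Kivinen and Warmuth [10]. Its weights resemble those of the EM algorithm for tomography [15].

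### 2.3 Point-Line Configurations

The minimal distance problem asks for many incident point-line pairs in the unit square, with each point at distance at least $\rho$ from all other lines. Cohen, Pohoata and Zakharov [4] proved the upper bound $\rho^{-3/2-o(1)}$. Pohoata [14] matched it using number fields, building on a parabola construction of Hunter, Pohoata, Verstraëte and Zhang [9].

We need a stronger separation, in which points are thickened to plates and lines to pencils. Logunov and Zakharov [11, proof of Lemma 2.2] obtain it by stacking about $1/\rho$ translates of each pair. Together with [14], this gives $\rho^{-5/2+o(1)}$ plates, and by [4] that route cannot give more. We reach the volume bound $\rho^{-3+o(1)}$.

Like Behrend [2] and [14], we detect disagreement through a sum of squares. The new ingredient is to place the same digits in the abscissa and the slope in two different orders, and to test them in stages. Related separation conditions define vertical curves in the Heisenberg group [1].

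## 3 Overview

### 3.1 Notations and Symbols

The configuration space is $\mathcal C=[-\frac12,\frac12]^d$ with $d\ge2$, and the obstacle region is a Borel set $\mathcal O\subseteq\mathcal C$. A local path is a segment $Q(t)=(1-t)a+tb$, $t\in[0,1]$, of length $|Q|$. Its *blocked fraction* is
$$f(Q)=\int_0^1 \mathbf 1_{\mathcal O}(Q(t))\,dt .$$
We call $Q$ *free* if $f(Q)=0$, which includes every collision-free path. The free paths in our lower bounds are disjoint from the closed obstacles. *Polyhedral* means a finite union of closed convex polytopes.

The volume of a set $A$ is $|A|$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$ unless stated otherwise.

### 3.2 Collision Filters

A filter gathers information about $\mathcal O$. It then accepts or rejects a query path without further checks. The endpoints $a,b$ of the query are uniform in $\mathcal C$ and independent of each other and of everything else. We define
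$$\mathrm{Rej}=\mathbb P[f(Q)=0,\ Q\text{ rejected}],\qquad 
\mathrm{Err}_\varepsilon=\mathrm{Rej}+\mathbb P[f(Q)\ge\varepsilon,\ Q\text{ accepted}].$$
The first kind of error deletes a usable roadmap edge, and the second wastes an exact check.

Both filters in Section 4 use independent uniform samples $X_1,\dots,X_n\in\mathcal C$ with labels $Y_i=\mathbf 1_{\mathcal O}(X_i)$. If $(a,b)$ instead has density at most $\Lambda$, their error bounds grow by at most a factor $\Lambda$.

## 4 Probabilistic Collision Detection for Arbitrary Obstacles

### 4.1 The Line-Point $k$-NN Filter

The *$k$-NN filter* rejects $Q$ if at least one of the $k$ samples nearest to the segment lies in $\mathcal O$. This is an idealized version of the filter in [12], with exact neighbors and no distance weights. For $1\le k\le n$, put
$$h=(k/n)^{1/(d-1)},\qquad \theta=k\sqrt h=(k^{2d-1}/n)^{1/(2d-2)} .$$

**Theorem 1.** *For every $\mathcal O$ and $0<\varepsilon\le1$, the $k$-NN filter satisfies $\mathrm{Rej}=O(\theta)$ and $\mathrm{Err}_\varepsilon=O(\theta+(k\varepsilon)^{-2})$.*

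See Appendix 1 for the proof. Taking $k$ of order $1/(\varepsilon\sqrt\delta)$ gives error $\delta$ from $O(\varepsilon^{-(2d-1)}\delta^{-O(1)})$ samples.

### 4.2 A Multiplicative Filter

The $k$-NN filter lets a sample influence only the paths passing close to it. Our second filter spreads each label along all paths through the sample, favoring those currently believed to be nearly free.

Let $r=n^{-1/(d+1)}$. For $t\ne t'$, let $Q_{x,y,t,t'}$ be the segment with $Q(t)=x$ and $Q(t')=y$. Let $w\ge0$ be a bounded function on paths, taken to be zero when an endpoint is outside $\mathcal C$. Define
$$K_w(x,y)=\iint_{|t-t'|\ge r} w(Q_{x,y,t,t'})\,|t-t'|^{-d}\,dt\,dt',\qquad t,t'\in[0,1].$$
The map $(a,b)\mapsto(Q(t),Q(t'))$ has Jacobian $|t-t'|^d$. Hence, for bounded $\varphi,\psi$ on $\mathcal C$,
$$\iint \varphi(x)\psi(y)K_w(x,y)\,dx\,dy=\mathbb E_Q\Big[w(Q)\iint_{|t-t'|\ge r}\varphi(Q(t))\,\psi(Q(t'))\,dt\,dt'\Big].\tag{1}$$
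Since $\iint_{|t-t'|\ge r}|t-t'|^{-d}\,dt\,dt'\le2r^{1-d}$, we also have
$$K_w\le 2r^{1-d}\sup w,\qquad K_w^2\le 2r^{1-d}K_{w^2},\tag{2}$$
the latter by Cauchy–Schwarz.

> **Algorithm 1: multiplicative-filter**
>
> 1. Set $g_1\equiv1$ on $\mathcal C$ and $\eta=r^d/2$.
> 2. For $i=1,\dots,n$:
>    - $F_i(Q)\leftarrow\int_0^1g_i(Q(t))\,dt$ and $w_i(Q)\leftarrow 1/(F_i(Q)+r)$;
>    - $z_i(y)\leftarrow (Y_i-g_i(X_i))\,K_{w_i}(X_i,y)$;
>    - $g_{i+1}(y)\leftarrow\min\{1,\ g_i(y)e^{\eta z_i(y)}\}$.
> 3. Let $\bar F=\frac1n\sum_iF_i$. Reject $Q$ if and only if $\bar F(Q)\ge\varepsilon/2$.

**Theorem 2.** *For every $\mathcal O$ and $0<\varepsilon\le1$, Algorithm 1 satisfies*
$$\mathbb E\,\frac{(f(Q)-\bar F(Q))^2}{\bar F(Q)+r}\le16r
\qquad\text{and}\qquad
\mathrm{Err}_\varepsilon\le\frac{64}{\varepsilon\, n^{1/(d+1)}} .$$

*Proof.* Consider the potential $\Phi_i=\int_{\mathcal C}(g_i-\mathbf 1_{\mathcal O}-\mathbf 1_{\mathcal O}\ln g_i)$. It is nonnegative, and $\Phi_1\le1$. Clipping values at $1$ does not increase it.

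Condition on the first $i-1$ samples and drop the index $i$ from $g,F,w,z$. Write $\varphi=\mathbf 1_{\mathcal O}-g$, so that $\varphi^2\le|\varphi|\le\min\{1,\mathbf 1_{\mathcal O}+g\}$. By (2) and $w\le1/r$, we have $|\eta z|\le1$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$\Phi_{i+1}-\Phi_i\le-\eta\int\varphi z+\eta^2\int gz^2 .$$

Put $\chi=\mathbb E_Q[w(f-F)^2]$ and $S=\mathbb E_Q[w(f+F)]$. The integral of $\varphi(Q(t))\varphi(Q(t'))$ over the whole unit square is $(f-F)^2$. The strip $|t-t'|<r$ contributes at most $2r(f+F)$. By (1),
$$\mathbb E_{X_i}\int\varphi z\ge\chi-2rS .$$
By (2), (1) and $wF\le1$,
$$\mathbb E_{X_i}\int gz^2\le2r^{1-d}\,\mathbb E_Q[w^2(f+F)F]\le2r^{1-d}S .$$
Moreover,
$$f+F\le2F+|f-F|\le2F+\frac{3r}2+\frac{(f-F)^2}{6r},$$
so $S\le2+\chi/(6r)$. Combining these bounds,
$$\mathbb E_{X_i}[\Phi_{i+1}-\Phi_i]\le-\eta(\chi-3rS)\le-\eta(\chi/2-6r).$$
Summing over $i$ yields
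$$\frac1n\sum_i\mathbb E\chi_i\le12r+\frac2{\eta n}=16r.$$
The first claim follows because $(f-F)^2/(F+r)$ is convex in $F$.

For the second claim we may assume $\varepsilon\ge2r$. An error requires either $f=0$ and $\bar F\ge\varepsilon/2$, or $f\ge\varepsilon$ and $\bar F<\varepsilon/2$. In both cases $(f-\bar F)^2/(\bar F+r)\ge\varepsilon/4$, and Markov's inequality finishes the proof. $\square$

## 5 Worst-Case Environments

We first construct the obstacles, and then use them to show that the exponents in Theorems 1 and 2 are sharp.

### 5.1 Plates with Private Pencils

**Theorem 3.** *For every $\gamma>0$ and all sufficiently small $\rho>0$, there are $m\ge\rho^{-3+\gamma}$ abscissae $u_i$ and lines $\ell_i(u)=s_iu+c_i$, with $|u_i|,|s_i|,|c_i|\le\frac1{100}$, such that for all $i\ne j$,*
$$|\ell_i(u_i)-\ell_j(u_i)|\ \ge\ 100\,\rho\,\max\{\rho,\ |u_i-u_j|,\ |s_i-s_j|\}.\tag{3}$$

The construction appears in Appendix 2. Given such a family, define the *plates*
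$$P_i=\{z\in\mathcal C:\ |z_1-u_i|\le\rho,\ |z_2-\ell_i(z_1)|\le4\rho^2\}.$$
The *pencil* $\Pi_i$ consists of the lines $\ell$ whose slope is within $\rho$ of $s_i$ and which satisfy $|\ell(u_i)-\ell_i(u_i)|\le\rho^2$. For $|u-u_i|\le\rho$,
$$|\ell(u)-\ell_i(u)|\le2\rho^2\quad(\ell\in\Pi_i),\qquad |\ell(u)-\ell_i(u)|\ge96\rho^2\quad(\ell\in\Pi_j,\ j\ne i).\tag{4}$$
The first bound is immediate. For the second, write
$$\ell(u)-\ell_i(u)=[\ell_j(u_i)-\ell_i(u_i)]+(s_j-s_i)(u-u_i)+[\ell(u)-\ell_j(u)].$$
The last two terms total at most $\rho|s_i-s_j|+2\rho^2+\rho|u_i-u_j|$ in absolute value, so (3) applies.

Taking $\ell=\ell_j$ in (4) shows that the plates are disjoint. Each has volume $16\rho^3$, so the exponent $3$ in Theorem 3 is optimal.

The *bundle* $B_i$ consists of the paths satisfying three conditions:

- $a_1\le-\frac14$ and $b_1\ge\frac14$;
- $|a_j|,|b_j|\le\frac14$ for $j\ge3$;
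- the projection to the first two coordinates lies on a line of $\Pi_i$.

By (4), the bundles are disjoint. A path in $B_i$ lies inside $P_i$ throughout $|z_1-u_i|\le\rho$, and it misses every other plate. For fixed $a_1,b_1$, the admissible pairs $(a_2,b_2)$ have area $4\rho^3(b_1-a_1)$. Thus the bundles are equally likely, and their union $B$ satisfies
$$\mathbb P[Q\in B]\asymp m\rho^3\ge\rho^\gamma .\tag{5}$$

### 5.2 A Lower Bound for All Filters

**Theorem 4.** *Fix $d\ge2$ and $\gamma>0$, and let $\varepsilon$ be sufficiently small. Suppose that a possibly randomized filter depends on $\mathcal O$ only through $n\le\varepsilon^{-(d+1)+\gamma}$ bits. Then $\mathrm{Err}_\varepsilon\ge\varepsilon^\gamma$ for some polyhedral $\mathcal O$.*

This covers any $n$ adaptively chosen point or local path checks with binary outcomes.

*Proof.* Apply Theorem 3 with $\gamma/2$ and $\rho=1/\lfloor1/\varepsilon\rfloor$. Cut each plate into closed cells by a grid of side $\rho$ in the coordinates $z_3,\dots,z_d$. Give each cell $e$ an independent fair bit $\zeta_e$, and let $\mathcal O$ be the union of the cells with bit $1$. It suffices to bound the error averaged over $\mathcal O$, so we may fix the filter's random seed.

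Condition on $Q\in B$, and let $J(Q)$ be the set of cells that $Q$ meets. Inside its plate, each of the coordinates $z_3,\dots,z_d$ of $Q$ varies by at most $2\rho$. Hence $|J(Q)|\le\kappa:=4^{d-2}$. If all bits in $J(Q)$ are $0$, then $Q$ misses $\mathcal O$. If all are $1$, then $f(Q)\ge2\rho\ge\varepsilon$.

Given $Q\in B_i$ and $a_1,b_1$, the coordinates $z_3,\dots,z_d$ of $Q$ at $z_1=u_i$ are independent, each with density at most $4$. To meet a specified cell of $P_i$, each must lie in an interval of length $3\rho$. Thus, given $Q\in B$, each cell belongs to $J(Q)$ with probability at most
$$p=(12\rho)^{d-2}/m=O(\varepsilon^{d+1-\gamma/2}).$$

We now use the argument behind Shearer's entropy lemma. Let $\Sigma$ be the filter's $n$ bits. Order the cells and put $I_e=1-H(\zeta_e\mid\zeta_{<e},\Sigma)\ge0$, with entropy measured in bits. The chain rule gives $\sum_eI_e\le n$. Since conditioning reduces entropy, every set $J$ satisfies
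$$|J|-H(\zeta_J\mid\Sigma)\le\sum_{e\in J}I_e .$$
For $J=J(Q)$, the right side has mean at most $pn$. By Pinsker's and Jensen's inequalities, the conditional law of $\zeta_{J(Q)}$ given $(\Sigma,Q)$ is at expected total variation distance at most $\sqrt{pn}$ from uniform.

The filter's decision is determined by $(\Sigma,Q)$. Under the uniform law, either decision is wrong with probability at least $2^{-\kappa}$. Since $pn=O(\varepsilon^{\gamma/2})$, the averaged error is at least
$$\mathbb P[Q\in B]\,\big(2^{-\kappa}-\sqrt{pn}\big)\gtrsim\varepsilon^{\gamma/2}.$$
This exceeds $\varepsilon^\gamma$ for small $\varepsilon$. $\square$

*Remark 1.* No filter achieves error $\delta$ for all $\mathcal O,\varepsilon,\delta$ with $O(\varepsilon^{-\beta}\delta^{-A})$ checks, where $\beta<d+1$ and $A$ are constants. To see this, take $\delta=\varepsilon^\gamma/2$ with $\beta+A\gamma<d+1-\gamma$. The proof also gives *constant* error for a query distribution of density at most $\varepsilon^{-\gamma}$, namely the uniform distribution on $B$.

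### 5.3 A Lower Bound for the $k$-NN Filter

**Theorem 5.** *For every $d\ge2$ and $\gamma>0$ there is $c>0$ such that the $k$-NN filter has the following properties for all $1\le k\le n$.*

1. *Some polyhedral $\mathcal O$ has $\mathrm{Rej}\ge c\,n^{-\gamma}\min\{1,\theta\}$.*
2. *If $\varepsilon\le\frac14$ and $n\le\varepsilon^{-(2d-1)}$, some polyhedral $\mathcal O$ has $\mathrm{Err}_\varepsilon\ge c\,\varepsilon^\gamma$.*

*Proof.* Constants here may also depend on $\gamma$. For the first claim, apply Theorem 3 with $\rho=c_0\sqrt h$, where $c_0$ is a small constant. Keep only the top layer of each plate:
$$\mathcal O=\bigcup_i\{z\in P_i:\ z_2-\ell_i(z_1)\ge3\rho^2\}.$$
By (4), every path in $B$ misses $\mathcal O$.

Fix $Q\in B_i$, and let $T$ be its neighborhood of radius $(6+d)\rho^2$ in $\mathcal C$. Then $|T|\lesssim\rho^{2d-2}$ with a constant depending only on $d$, so $n|T|\le k/4$ if $c_0$ is small. The set $T$ contains every point in the top layer of $P_i$ whose coordinates $z_3,\dots,z_d$ are within $\rho^2$ of those of $Q$ at the same $z_1$. Hence $|\mathcal O\cap T|\ge\rho^{2d-1}$.

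Choose $A\subseteq\mathcal O\cap T$ of volume $v=\min\{\rho^{2d-1},1/(4n)\}$. For each sample, consider the event that it lies in $A$, no other sample lies in $A$, and fewer than $k$ other samples lie in $T$. These $n$ events are disjoint, and each causes rejection. By Markov's inequality, each has probability at least $v(1-\frac14-\frac14)$. So $Q$ is rejected with probability at least $nv/2\gtrsim\min\{1,\theta\}$. The claim follows from (5) and $\rho\gtrsim n^{-1/2}$.

For the second claim, consider the wall $\mathcal O=\{z\in\mathcal C:0\le z_1\le\varepsilon\}$. A path with $a_1\le-\frac14$ and $b_1\ge\frac14$ has $f(Q)\ge\varepsilon$, and all its translates have blocked fraction at most $2\varepsilon$. By (8) in Appendix 1, it is rejected with probability $O(k\varepsilon)$. Thus the error is at least a constant if $k\le c_1/\varepsilon$, for a small constant $c_1$. Otherwise $\theta\gtrsim1$, and we apply the first claim with $\gamma/(2d-1)$. $\square$

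## 6 Conclusion and Future Work

Random straight paths in a cube can be filtered with an error bound that does not depend on the obstacles. Among guarantees polynomial in $1/\delta$, the optimal number of checks has exponent $d+1$ in $1/\varepsilon$, while the $k$-NN filter has exponent $2d-1$.

Two questions remain open. First, our lower bounds for uniform paths concern error $\varepsilon^{o(1)}$, and we have not determined the exponent for a fixed error such as $1/100$. Second, we count collision checks rather than running time. Algorithm 1 is specified through integrals, and we do not know whether it can be implemented as cheaply as hashing.

## Appendix

### 1 Proof of Theorem 1

For $R>0$, let $f_R(Q)$ be the average of $f(Q+v)$ over $|v|\le R$, where $\mathbf 1_{\mathcal O}$ is zero outside $\mathcal C$. We first show that
$$\mathbb E\,(f_R(Q)-f(Q))^2\lesssim R.\tag{6}$$
For fixed $e=b-a$, the function $a\mapsto\int_0^1\mathbf 1_{\mathcal O}(a+te)\,dt$ on $\mathbb R^d$ has Fourier transform of modulus at most $|\widehat{\mathbf 1_{\mathcal O}}(\xi)|\min\{1,|\xi\cdot e|^{-1}\}$. Furthermore,
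$$\int_{[-1,1]^d}\min\{1,|\xi\cdot e|^{-2}\}\,de\lesssim|\xi|^{-1},\qquad|\exp(2\pi i\,\xi\cdot v)-1|^2\lesssim|\xi||v| .$$
Plancherel's theorem gives $\mathbb E(f(Q+v)-f(Q))^2\lesssim|v|$, and Jensen's inequality gives (6).

Let $T_R$ be the $R$-neighborhood of $Q$ in $\mathcal C$. For $R\le\sqrt d$, packing and covering by balls centered on $Q$ shows that $|T_R|\asymp(|Q|+R)R^{d-1}$. By Fubini's theorem,
$$\int_{|v|\le R}f(Q+v)\,dv=\int_{\mathcal O}\big|\{t\in[0,1]:|z-Q(t)|\le R\}\big|\,dz .$$
The integrand on the right vanishes outside $T_R$. It is $O(R/(|Q|+R))$ everywhere, and it has this order on $T_{R/2}$. Therefore
$$|\mathcal O\cap T_{R/2}|\ \lesssim\ (|Q|+R)R^{d-1}f_R(Q)\ \lesssim\ |\mathcal O\cap T_R| .\tag{7}$$

*Rejection of free paths.* Fix $Q$. We bound the expected number of in-collision samples among its $k$ nearest neighbors. By (7), those in $T_h$ contribute $O(kf_{2h}(Q))$.

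Next let $R=2^jh\le\sqrt d$ with $j\ge0$. Put $V=|T_R|$ and let $L\sim\mathrm{Bin}(n,V)$. A sample in $T_{2R}\setminus T_R$ is among the $k$ nearest only if fewer than $k$ others lie in $T_R$. By (7), this shell contributes at most
$$n|\mathcal O\cap T_{2R}|\ \mathbb P[\mathrm{Bin}(n-1,V)<k]\ \lesssim\ f_{4R}(Q)\,\mathbb E[L\,\mathbf 1_{L\le k}]\ \le\ kf_{4R}(Q)\,\mathbb P[L\le k].$$
We have
$$\mathbb P[L\le k]\le(k+1)\,\mathbb E\frac1{L+1}\le\frac{2k}{nV}\lesssim\frac1{2^j|Q|}.$$
Since a probability is at most $1$, it is also $O((2^j|Q|)^{-3/4})$. Summing over the shells and shifting the index, we obtain for every $Q$
$$\mathbb P[\text{rejected}\mid Q]\ \lesssim\ k\,|Q|^{-3/4}\sum_{j\ge0}2^{-3j/4}f_{2^jh}(Q).\tag{8}$$
On free paths $f_R=f_R-f$, and $\mathbb E|Q|^{-3/2}=O(1)$ because $d\ge2$. Cauchy–Schwarz and (6) now give
$$\mathrm{Rej}\lesssim k\sum_{j\ge0}2^{-3j/4}(2^jh)^{1/2}\lesssim\theta .$$

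*Acceptance of blocked paths.* We may assume $\theta\le1\le k\varepsilon$. Take $R$ to be a small constant multiple of $h$, so that $n|T_R|\le k/2$ for every $Q$. A path with $f(Q)\ge\varepsilon$ is accepted only if one of three events occurs.

1. $T_R$ contains more than $k$ samples. By the Chernoff bound, this has probability at most $e^{-k/6}$.
2. $|f_R(Q)-f(Q)|>\varepsilon/2$. By (6), this has probability $O(h/\varepsilon^2)=O(\theta^2/(k\varepsilon)^2)$.
3. $f_R(Q)\ge\varepsilon/2$, but $\mathcal O\cap T_R$ contains no sample. By (7), this has probability at most $\mathbb E\exp(-\Omega(|Q|k\varepsilon))=O((k\varepsilon)^{-d})$.

All three bounds are $O((k\varepsilon)^{-2})$. $\square$

### 2 Proof of Theorem 3

Fix an integer $W\ge2$ and put $N=W^2$. Let $M$ be a large integer and $Z=M^{W+2}$. In this proof, implied constants depend only on $W$, and $o(1)$ refers to $M\to\infty$.

*Digits.* Let $p$ range over $0,\dots,N+W-2$ and $q$ over $0,\dots,N-1$. The *level* of $(p,q)$ is $p+q$. The *band* consists of the $NW$ pairs with $0\le p-q<W$, and it has at most $W$ pairs on each level.

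A *word* $(\alpha,\nu)$ consists of the following data:

- for each pair in the band, a digit $\alpha_{pq}\in[0,M)$ that is an integer multiple of $8W$;
- for each $0\le\lambda<2N$, an integer $\nu_\lambda\in[0,M^{W-1})$. We set $\nu_\lambda=0$ for larger $\lambda$.

There are $\Omega(M^{N(3W-2)})$ words, and each will give one triple $(u,s,c)$.

Summing over the band, read the digits by rows and by columns:
$$U_p=\sum_q\alpha_{pq}M^{p-q},\qquad S_q=\sum_p\alpha_{pq}M^{W-1-(p-q)} .$$
These are integers in $[0,M^W)$. In both, digits of lower level are more significant. For $(p,q)$ in the band and $j=p-q$, splitting each sum at the digit $\alpha_{pq}$ gives
$$U_p=H_{pq}+M^j(\alpha_{pq}+\xi_{pq}),\qquad S_q=H^*_{pq}+M^{W-1-j}(\alpha_{pq}+\sigma_{pq}).\tag{9}$$
Here $H_{pq}$ and $H^*_{pq}$ collect the digits of level less than $p+q$, and $\xi_{pq},\sigma_{pq}\in[0,1)$. Define
$$G_{pq}=\begin{cases}U_pS_q,&p<q,\\[2pt] H_{pq}S_q+M^{W-1}\big(\tfrac12\alpha_{pq}^2+\alpha_{pq}\sigma_{pq}\big),&0\le p-q<W,\\[2pt] 0,&p-q\ge W.\end{cases}$$
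Each $G_{pq}$ is an integer, since $\alpha_{pq}$ is even and $M^{W-1}\sigma_{pq}$ is an integer. By (9), $0\le G_{pq}\le U_pS_q<M^{2W}$. The triple of the word is
$$u=\sum_pU_pZ^{-p-1},\qquad s=\sum_qS_qZ^{-q-1},\qquad c=\sum_\lambda Z^{-\lambda-2}\Big(\nu_\lambda-\sum_{p+q=\lambda}G_{pq}\Big).$$
All three numbers are $o(1)$.

*Comparing two words.* Take two distinct words and mark the second with primes. The quantity to be bounded in (3) is
$$\omega=(s-s')u+c-c'=\sum_\lambda Z^{-\lambda-2}D_\lambda,$$
where
$$D_\lambda=\nu_\lambda-\nu'_\lambda+\sum_{p+q=\lambda}E_{pq},\qquad E_{pq}=(S_q-S'_q)U_p-G_{pq}+G'_{pq}.$$
Each $D_\lambda$ is an integer of size $O(M^{2W})$.

Suppose that $\alpha$ and $\alpha'$ agree on all levels below $\lambda$, and let $p+q=\lambda$. There are three cases.

- If $p<q$, all digits of $U_p$ have level at most $2p<\lambda$. So $U_p=U'_p$ and $E_{pq}=0$.
- If $p-q\ge W$, all digits of $S_q$ have level at most $2q+W-1<\lambda$. So $S_q=S'_q$ and $E_{pq}=0$.
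- In the band, the two words have the same $H_{pq}$ and $H^*_{pq}$. Drop the indices and put $\Delta=\alpha_{pq}-\alpha'_{pq}$. Then (9) gives
$$\frac{E_{pq}}{M^{W-1}}=(\Delta+\sigma-\sigma')(\alpha+\xi)-\tfrac12\alpha^2-\alpha\sigma+\tfrac12\alpha'^2+\alpha'\sigma'
=\tfrac12\Delta^2+\Delta(\xi-\sigma')+(\sigma-\sigma')\xi .$$

The last expression is always $O(M^2)$. It is at least $-1$ if $\Delta=0$. It is at least $W+1$ if $\Delta\ne0$, because then $|\Delta|\ge8W$. Since $|\nu_\lambda-\nu'_\lambda|<M^{W-1}$, we conclude:

**(a)** If $\alpha,\alpha'$ agree below level $\lambda$, then $|D_\lambda|=O(M^{W+1})$.

**(b)** If they first differ on level $\lambda$, then $D_\lambda\ge M^{W-1}$.

*Separation.* Some $D_\lambda$ is nonzero. This follows from (b) if $\alpha\ne\alpha'$, and from $D_\lambda=\nu_\lambda-\nu'_\lambda$ otherwise. From now on, let $\lambda$ be the first such index. Then $\lambda\le2N+W$, and by (b) the digits agree below level $\lambda$. We have
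$$Z^{\lambda+2}\omega=D_\lambda+D_{\lambda+1}/Z+O(M^{2W}/Z^2),$$
and the last term is $o(1)$.

If the digits also agree on level $\lambda$, then $|D_\lambda|\ge1$, while $D_{\lambda+1}/Z=O(1/M)$ by (a). If they differ on level $\lambda$, then $D_\lambda\ge M^{W-1}$, while $D_{\lambda+1}/Z=O(M^{W-2})$. In either case, for large $M$,
$$|\omega|\ge\tfrac12Z^{-\lambda-2}.$$

Put $\mu=Z^{-(\lambda-W)/2}\ge Z^{-N}$. Agreement below level $\lambda$ gives $U_p=U'_p$ for $2p<\lambda$, and $S_q=S'_q$ for $2q+W\le\lambda$. Hence $|u-u'|\le\mu$ and $|s-s'|\le\mu$. For every $\rho\le Z^{-N-W-3}$ we also have $\rho\le\mu$, and so
$$|\omega|\ \ge\ \tfrac12\mu^2Z^{-W-2}\ \ge\ \tfrac12Z\rho\mu\ \ge\ 100\,\rho\max\{\rho,|u-u'|,|s-s'|\}.$$
This is (3).

*Counting.* Given a small $\rho$, choose the largest $M$ with $\rho\le Z^{-N-W-3}$. The number of words is then $\Omega(\rho^{-\tau})$, where
$$\tau=\frac{W^2(3W-2)}{(W+2)(W^2+W+3)} .$$
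As $W\to\infty$, $\tau\to3$. Choosing $W$ with $\tau>3-\gamma$ completes the proof. $\square$
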